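# The Minimum Cost of Buying Locally Private Data: How Negative Must Payments Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the market of Wang, Ying and Zhang, in which a data analyst learns a binary state from unverifiable, locally private reports of $N$ individuals with unknown i.i.d. cost coefficients. They showed that, with negative payments, any error probability $\delta$ can be achieved at total expected payment $o(1)$. We determine the minimum payment over all one-round mechanisms and all individually rational Bayesian Nash equilibria. Let $F$ be the CDF of the coefficients, continuous and positive on $(0,\infty)$, and let $L=\ln(1/\delta)$. For every cap on negative payments we give upper and lower bounds that, for small $\delta$, match up to constant rescalings of the payment, the population and the cap. Without a cap, the cost in this sense is $LF^{-1}(L/N)$. With nonnegative payments, the cost vanishes if and only if $F(c)/c$ is unbounded near zero. When reports may also carry a claimed coefficient, we obtain an exact variational formula for the uncapped cost. If in addition $F$ is regularly or rapidly varying at zero, $\delta\to0$ and $N/L\to\infty$, we find the leading constant of this cost and a sharp threshold for the cap. Below the threshold, negative payments save only a constant factor. Above it, they are within a constant factor of uncapped ones.

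## 1 Introduction

A person who does not trust a data collector can protect herself by adding noise to her answer. The collector observes neither the amount of noise nor how much this person values privacy. A payment rule must therefore both select the individuals who are willing to reveal information cheaply and induce them to reveal it.

Wang, Ying and Zhang [14] formalized this problem for learning a binary state. Their main theorem says that, if payments may be negative, the analyst can meet any accuracy goal with a total expected payment that tends to zero as the population grows. Their only lower bound is zero. This leaves open the optimal rate, the optimal mechanism, and whether negative payments are needed.

**Limited liability and free riders.** We suppose that no individual can be charged more than $M$. The case $M=\infty$ is the setting of [14], and $M=0$ means that payments are nonnegative. Inducing an informative report requires a gap between the payments for right and wrong answers. If $M$ is small, this gap must come from rewards, which can also be collected by guessing. The analyst then pays a rent to everyone she approaches, and searching a large population for cheap individuals becomes costly.

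**Main Results.** We ask two questions: (1) What is the least payment that achieves error $\delta$? (2) How does it depend on $M$? Let $F$ be the CDF of the cost coefficients, let $Q$ be its quantile function, and let $L=\ln(1/\delta)$.

- **The cost for every liability limit.** Under the assumptions of [14], Theorem 1 gives upper and lower bounds for every $M$. For small $\delta$ they agree up to constant rescalings of the payment, $N$ and $M$. In this sense the cost for $M=\infty$ is $LQ(L/N)$, whereas the bound in [14] is at least $(2/\delta)Q(2/(\delta N))$. The main theorem of [14] remains true with nonnegative payments exactly when $\limsup_{c\downarrow0}F(c)/c=\infty$. These results need only the three reports allowed in [14].

- **The exact optimum.** If reports may include a claimed coefficient, Theorem 3 gives an exact variational formula for $M=\infty$ and every $N\ge2$. When $F$ has nonincreasing elasticity, it shows that the analyst loses nothing from being unable to verify the noise.

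- **A sharp constant and a critical fine.** Suppose such reports are allowed, $F$ is regularly or rapidly varying at zero, $\delta\to0$ and $N/L\to\infty$. Theorem 4 gives the leading constant for $M=\infty$. It also locates, to a factor $1+o(1)$, the value of $M$ at which the cost changes order. In the rapidly varying case, which includes the log-normal example of [14], three reports suffice.

**Related Work.** The closest work besides [14] is [15], which gives nearly tight bounds for nonnegative payments when privacy costs are *known*. From [15] we take the idea of conditioning payments on the state and applying a first-order condition. With unknown costs, the resulting rent must be paid to all types, and this drives our lower bounds for finite $M$. The effect of social learning on such markets is studied in [1].

Markets for privacy with unknown valuations go back to Ghosh and Roth [5]. Ghosh et al. [4] treat unverifiable data with a trusted analyst. Fallah et al. [3] use Myerson's virtual costs [12] to design central and local mechanisms for mean estimation, but their data is verifiable.

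Several of our tools are established ones. Payments based on correlated reports come from [2,11], the debiasing of a noisy reference answer is used in [10], and negative payments as a screening device appear in [14,17]. Menus of linear contracts for combined hidden type and hidden action are due to Laffont and Tirole [9]. Limited liability with a single agent is studied in [6,16]. Our testing estimates follow [7,13].

## 2 Model

We use the model of [14], with bits written as $\pm1$. We add a liability limit and allow general report sets.

**Players.** There are $N$ risk-neutral individuals, who report once and simultaneously. Reports lie in a standard Borel space $\mathcal X$ containing the opt-out symbol $\perp$. A mechanism is a bounded measurable map $\mathbf R:\mathcal X^N\to\mathbb R^N$. It is *ternary* if $\mathcal X=\{-1,1,\perp\}$ and opting out pays zero, as in the mechanisms of [14].

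**Prior distributions.** The state $W$ equals $w\in\{-1,1\}$ with probability $\pi_w>0$, and $\pi_{\min}=\min_w\pi_w$. Given $W$, the signals $S_i$ are independent, and each equals $W$ with probability $\theta\in(1/2,1)$. Put
$$\kappa=2\theta-1,\qquad \beta=\sqrt{1-\kappa^2}.$$

**Types and strategies.** The types $C_i>0$ are i.i.d. and independent of the state and the signals. We write $C$ for a generic type. Its CDF $F$ is continuous, and $F(c)>0$ for all $c>0$. For $u\in(0,1)$, let $Q(u)=\min\{c:F(c)=u\}$. Then $Q(u)>0$, and $Q(u)\to0$ as $u\to0$. All distributions are common knowledge.

A strategy is a kernel $\sigma_i(\cdot\mid s,c)$ on $\mathcal X$. Its privacy level $\zeta(c,\sigma_i)$ is the least $\xi\ge0$ such that $\sigma_i(\cdot\mid s,c)\le e^\xi\sigma_i(\cdot\mid -s,c)$ for both $s$, and is infinite if there is no such $\xi$.

*Randomized response with bias* $t\in[0,1)$ outputs a bit $Y$ equal to the signal with probability $(1+t)/2$. Thus $\mathbb P(Y=y\mid W=w)=(1+\kappa tyw)/2$. Its privacy level is
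$$\epsilon(t)=\ln\frac{1+t}{1-t}\ge 2t,\qquad\text{with}\quad \epsilon'(t)=\frac2{1-t^2}.$$

**Payoff functions.** Individual $i$ of type $c$ has payoff $\mathbb E[R_i(\mathbf X)\mid C_i=c]-c\,\zeta(c,\sigma_i)$.

**Mechanism Design.** As in [14], the analyst chooses a mechanism together with one of its equilibria.

**Definition 1.** An *equilibrium* is a strategy profile in which every type $c>0$ of every individual plays a best response and has nonnegative payoff.

The second condition, interim individual rationality, is automatic when opting out pays zero.

Fix $\delta\in(0,\pi_{\min})$ and $M\in[0,\infty]$. An equilibrium is *$\delta$-accurate* if some test of $W$ based on the reports has error probability at most $\delta$. Let $P_M(N,\delta)$ be the infimum of the total expected payment over all mechanisms with $R_i\ge-M$ and all their $\delta$-accurate equilibria, with $\inf\emptyset=\infty$. No symmetry is assumed. Let $P^{(3)}_M(N,\delta)$ be the same infimum over ternary mechanisms.

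## 3 Order-Optimal Mechanisms

For $q\in(0,1)$, define
$$\Gamma_M(q)=\inf_{q\le u<1}\left\{Q(u)+\frac{(Q(u)-M)_+}{u}\right\}.$$

**Theorem 1.** *Let*
$$L_0=\frac\beta8\ln\frac{\pi_1\pi_{-1}}{\delta(1-\delta)},\qquad L_1=\frac{19}{\kappa^2}\ln\frac1\delta,\qquad D=\frac6{\kappa\pi_1\pi_{-1}}.$$
*For every $F$ as in Section 2, every $\delta\in(0,\pi_{\min})$, every $N>L_1$ and every $M\in[0,\infty]$,*
$$L_0\,\Gamma_M(L_0/N)\le P_M(N,\delta)\le P_M^{(3)}(N,\delta)\le DL_1\,\Gamma_{M/D}(L_1/N).$$

We always have $0<L_0<L_1$. If $\delta\le(\pi_1\pi_{-1})^2$, then $L_0\ge\beta L/16$, so the two bounds differ only by rescalings that depend on $\theta$ and $\pi$.

In the formula for $\Gamma_M$, the variable $u$ is the fraction of approached individuals who supply information. The first term is the price of one informative report. The second is the rent paid to the $1/u$ individuals approached for it.

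Since $\Gamma_\infty=Q$, Theorem 1 contains the main theorem of [14]. The bound proved there is a constant multiple of $nQ(n/N)$ with $n>2/\delta$. Replacing $1/\delta$ by $\ln(1/\delta)$ could also be achieved by retuning that mechanism. The main content of Theorem 1 is the lower bound and the dependence on $M$.

**Corollary 1.** *Fix $\delta\in(0,\pi_{\min})$. If $\limsup_{c\downarrow0}F(c)/c=\infty$, then $P_0^{(3)}(N,\delta)\to0$ as $N\to\infty$. Otherwise, $P_0(N,\delta)$ is bounded away from zero as $N\to\infty$.*

Thus vanishing cost requires negative payments for uniform, exponential and log-normal types. For $F(c)=c^\alpha$ on $(0,1)$ and small $\delta$, Theorem 1 gives
$$P_\infty=\Theta\big(L(L/N)^{1/\alpha}\big),\qquad
P_0=\begin{cases}\Theta\big(N(L/N)^{1/\alpha}\big)&\text{if }\alpha<1,\\ \Theta(L)&\text{if }\alpha\ge1.\end{cases}$$

We now describe the mechanisms used in all our upper bounds. Their parameters are chosen in Section 5, and Theorem 1 and Corollary 1 are proved in Appendix B.

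For $b\ge0$ and $c>0$, the function $t\mapsto bt-c\epsilon(t)$ on $[0,1)$ has a unique maximizer and a maximum, given by
$$\tau(b,c)=\sqrt{(1-2c/b)_+},\qquad v(b,c)=b\,\tau(b,c)-c\,\epsilon(\tau(b,c)),$$
where $\tau(0,c)=0$.

A *stake schedule* is a bounded nonincreasing function $b:(0,\infty)\to[0,\infty)$ such that, for each $c$, either $b(c)=0$ or $b(c)>2c$. It determines a bias, a rent and a fee:
$$t(c)=\tau(b(c),c),\qquad U(c)=\int_c^\infty\epsilon(t(z))\,dz,\qquad a(c)=v(b(c),c)-U(c).\tag{1}$$

Each individual $i$ is assigned a schedule $b_i$, with associated $t_i,U_i,a_i$, and a flat payment $T_i\ge0$. There are two versions of the mechanism:

- The *two-sided* version has weights $\omega_y=\pi_{-y}$ and $T_i=0$.
- The *one-sided* version has weights $\omega_1=1$ and $\omega_{-1}=0$.

In the *intended profile*, a type $c$ with $b_i(c)>0$ reports $(c,Y_i)$, where $Y_i$ is randomized response with bias $t_i(c)$. Every other type sends a *blank*, which is $\perp$ in the two-sided version and $(c,-1)$ in the one-sided version.

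**Payment Mechanism $\mathbf R^{(\mathbf b,\omega,\mathbf T)}$**

1. Each individual reports either $\perp$ or a pair $(x,y)$, consisting of a claimed type $x>0$ and a bit $y$.
2. The report $\perp$ is paid zero.
3. For each $i$, compute the maximum likelihood estimate $\hat W_i$ of $W$ from the other reports. Let $e_{i,w}=\mathbb P(\hat W_i\ne w\mid W=w)$. Both are computed under the intended profile. Set
$$\Delta_i=1-e_{i,1}-e_{i,-1},\qquad Z_{i,w}=\frac{\mathbb 1\{\hat W_i=w\}-e_{i,-w}}{\Delta_i}.$$
4. If individual $i$ reports $(x,y)$, pay her
$$R_i=T_i+\omega_y\sum_{w=\pm1}\left(\frac{b_i(x)\,yw}{\kappa}-a_i(x)\right)\frac{Z_{i,w}}{\pi_w}.\tag{2}$$

We require at least two schedules to be nonzero. The law of $\mathbf X_{-i}$ then depends on $W$ for every $i$, so $\Delta_i>0$.

The *threshold schedule* with parameters $c_0>0$ and $t_0\in(0,1)$ equals $b=c_0\epsilon'(t_0)$ on $(0,c_0]$ and zero elsewhere. On $(0,c_0]$ it has $t(c)\ge t_0$ and the constant fee $a=bt_0-c_0\epsilon(t_0)$. With threshold or zero schedules, we may fix $x=c_0$ and omit it from the reports. This gives the *ternary form* of the mechanism, in which step 3 uses the shortened reports.

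## 4 Bayesian Nash Equilibrium

We show that the intended profile is an equilibrium, and that stake schedules describe the privacy levels in every equilibrium of every mechanism.

For measurable bias functions $\mathbf t=(t_1,\dots,t_N)$, let $Y_i$ be randomized response with bias $t_i(C_i)$. Write $\operatorname{err}(\mathbf t)$ for the Bayes error of testing $W$ from $(C_i,Y_i)_{i\le N}$.

**Theorem 2.**

*(a) The intended profile is an equilibrium of $\mathbf R^{(\mathbf b,\omega,\mathbf T)}$, and likewise of its ternary form. The expected payment to type $c$ of individual $i$ is*
$$T_i+b_i(c)t_i(c)-a_i(c)=T_i+c\,\epsilon(t_i(c))+U_i(c).$$

*(b) Consider any equilibrium of any mechanism with $R_i\ge-M$, and let $p_i$ be the expected payment to individual $i$. There are stake schedules $b_i$ such that $\zeta(c,\sigma_i)=\epsilon(t_i(c))$ for all $c$, every test has error at least $\operatorname{err}(\mathbf t)$, and*
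$$p_i\ge\mathbb E\big[C\epsilon(t_i(C))+U_i(C)\big],\qquad \sup_c b_i(c)\le\kappa(p_i+M).\tag{3}$$

The proof is in Appendix A. The stake $b_i(c)$ is the marginal reward for increasing the bias, and $U_i(c)$ is the rent that type $c$ can secure by imitating more expensive types. The second inequality in (3) expresses the cost of free riding: a stake above $\kappa M$, even if intended for a rare type, gives every type a positive payoff from guessing.

## 5 Accuracy and Payment

We first give the exact optimum without a liability limit.

**Theorem 3.** *For every $N\ge2$ and $\delta\in(0,\pi_{\min})$,*
$$P_\infty(N,\delta)=\inf\Big\{\sum_i\mathbb E[C\epsilon(t_i(C))+U_i(C)]:\ b_i\text{ stake schedules},\ \operatorname{err}(\mathbf t)\le\delta\Big\}.\tag{4}$$
*Suppose also that $F$ has a density $f$, positive on an interval $(0,\bar c)$ of full probability with $\bar c\le\infty$, and that the elasticity $cf(c)/F(c)$ is nonincreasing there. Let $\psi(c)=c+F(c)/f(c)$. Then*
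$$P_\infty(N,\delta)=\inf\Big\{\sum_i\mathbb E[\psi(C)\epsilon(t_i(C))]:\ t_i:(0,\bar c)\to[0,1)\text{ measurable},\ \operatorname{err}(\mathbf t)\le\delta\Big\}.\tag{5}$$

The proof is in Appendix C. By Myerson's envelope argument [12], the right side of (5) is a lower bound even for a one-round analyst who can verify that each individual applies the randomized response she announces. Under the elasticity condition, such verification therefore saves nothing. The condition holds whenever $\ln C$ has a log-concave density, which covers uniform, exponential, gamma, Weibull and log-normal types.

To choose explicit parameters, we measure the information in a report of bias $t$ by
$$I(t)=1-\sqrt{1-\kappa^2t^2}.$$
This function is convex, and $\kappa^2t^2/2\le I(t)\le t$. As a function of the privacy level it is $J(\xi)=I(\tanh(\xi/2))$. Let $\hat J$ be the least concave majorant of $J$ on $[0,\infty)$, and let $j$ be its right derivative. Then $j(0)=\max_{\xi>0}J(\xi)/\xi$ and $\int_0^\infty j(\xi)\,d\xi=1-\beta$.

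**Parameter Selection Procedure.**

- *For Theorem 1.* Pick $u\in[L_1/N,1)$, and set $c_0=Q(u)$ and $n=\lceil16L/(\kappa^2u)\rceil+1$. Give $n$ individuals the threshold schedule $(c_0,1/2)$ and the flat payment $T=(Dc_0-M)_+$. Give the others the zero schedule and no flat payment. Use the one-sided ternary form.
- *For the sharp constant.* Let $\lambda$ be the least solution of $\int_0^\infty j(\xi)F(\lambda j(\xi))\,d\xi=L/N$. Let $t(c)$ be the least maximizer of $\lambda I(t)-c\epsilon(t)$. Give everyone the schedule $b(c)=\lambda I'(t(c))$, and use the two-sided version.

Under the first choice, all free riders report $-1$, so their answers do not obscure the few informative ones. Under the second, the analyst pays a single price $\lambda$ per unit of information.

Say that $F$ has *index* $\alpha\in(0,\infty]$ if $F(yc)/F(c)\to y^\alpha$ as $c\downarrow0$ for each $y\in(0,1)$, where $y^\infty=0$. This is regular variation for finite $\alpha$ and rapid variation for $\alpha=\infty$. For finite $\alpha$, define
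$$K_\alpha=\Big(\int_0^\infty j(\xi)^{1+\alpha}d\xi\Big)^{-1/\alpha},\qquad K'_\alpha=\Big(\int_0^1I'(t)(1-t^2)^\alpha dt\Big)^{-1/\alpha}.$$
Set $K_\infty=1/j(0)=\min_{0<t<1}\epsilon(t)/I(t)$ and $K'_\infty=1$.

**Theorem 4.** *Fix $\theta$, $\pi$ and a distribution $F$ of index $\alpha$. Let $\delta\to0$ and $N/L\to\infty$, and put*
$$M^*=\frac{2K'_\alpha}{\kappa}\,Q(L/N).$$

*(a) $P_\infty(N,\delta)=(K_\alpha+o(1))\,L\,Q(L/N)$.*

*(b) Fix $\eta\in(0,1)$. If $M\ge(1+\eta)M^*$, then $P_M=\Theta(P_\infty)$. If $M\le(1-\eta)M^*$, then $P_M=\Theta(P_0)$. Moreover, $P_0/P_\infty\to\infty$.*

*(c) If $\alpha=\infty$, then (a) and (b) also hold with $P^{(3)}$ in place of $P$.*

The proof is in Appendix D. Log-normal distributions have index $\infty$. For them, the critical fine is $2/(2\theta-1)$ times the $(L/N)$-quantile of the cost coefficients.

## 6 Conclusions

We determined, up to constant rescalings, the cost of learning a binary state from privacy-aware individuals under any cap on negative payments. The lower tail of the cost distribution decides whether negative payments are needed, and under a tail regularity assumption their required size has a sharp threshold. As in [14], the upper bounds use a known prior and a designated equilibrium. We have not determined the leading constant for ternary mechanisms when the index is finite, and we have not considered interactive mechanisms.

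## APPENDIX

## A Proof of Theorem 2

Payments are bounded, so a strategy with infinite privacy level is never a best response. For finite levels we use the following known representation [8].

**Lemma 1.** *A report with privacy level $\epsilon(t)$ can be generated by drawing $Y$ by randomized response with bias $t$ and then drawing the report from a distribution $\nu_Y$. Conversely, every report generated this way has level at most $\epsilon(t)$.*

*Proof.* Let $\mu_s$ be the law of the report given signal $s$. If $t=0$, take $\nu_1=\nu_{-1}=\mu_1$. Otherwise take
$$\nu_y=\frac{(1+t)\mu_y-(1-t)\mu_{-y}}{2t}.$$
These are probability measures, and $\mu_s=\frac{1+t}2\nu_s+\frac{1-t}2\nu_{-s}$. The converse follows from this mixture formula. ∎

Since $\partial v/\partial c=-\epsilon(\tau(b,c))$, we have
$$v(b,c)-v(b,x)=\int_c^x\epsilon(\tau(b,z))\,dz,\qquad v(b,c)=\int_c^\infty\epsilon(\tau(b,z))\,dz.\tag{A.1}$$
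We fix an individual and drop her index where convenient.

*Proof of (a).* By (A.1) and the monotonicity of $b$, we have $0\le a(x)\le b(x)$. When the others follow the intended profile,
$$\mathbb E[Z_w\mid W]=\mathbb 1\{W=w\},\qquad -\frac{1-\Delta}{\Delta}\le Z_w\le\frac1\Delta.\tag{A.2}$$
Given $W$, the variables $Z_w$ are independent of this individual's signal and report.

Consider a strategy of level $\epsilon(t)$, represented as in Lemma 1. Reporting $(x,y)$ on the event $\{Y=y'\}$ contributes to $\mathbb E[R-T]$ the amount
$$\omega_y\sum_w\Big(\frac{b(x)yw}\kappa-a(x)\Big)\frac{1+\kappa ty'w}2=\omega_y\big(b(x)\,t\,yy'-a(x)\big).\tag{A.3}$$
This is nonpositive if $y\ne y'$, and so is the contribution of $\perp$.

Put $V(t)=\sup_x\{b(x)t-a(x)\}$. It is nonnegative because $b$ and $a$ vanish for large $x$. Since $\omega_1+\omega_{-1}=1$, the expected payment is at most $T+V(t)$. The payoff of type $c$ is therefore at most $T+\sup_x\{v(b(x),c)-a(x)\}$.

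By (1) and (A.1),
$$v(b(x),c)-a(x)=U(c)+\int_c^x\big[\epsilon(\tau(b(x),z))-\epsilon(\tau(b(z),z))\big]dz\le U(c).$$
The inequality holds for both $x>c$ and $x<c$, because $b$ is nonincreasing and $\tau$ is nondecreasing in its first argument.

By (A.3), the intended strategy has the stated expected payment and attains the payoff $T+U(c)\ge0$. In the ternary form, (A.2) still holds, the set of deviations is smaller, and the intended expected payments are the same. ∎

*Proof of (b).* **Step 1: the stakes.** Define $t(c)$ by $\zeta(c,\sigma_i)=\epsilon(t(c))$, and let $\nu^c_y$ be the distributions constructed in Lemma 1. Set
$$r_c(y,w)=\int\mathbb E[R_i(x,\mathbf X_{-i})\mid W=w]\,\nu_y^c(dx)\ge-M.$$
Using $\nu^c$ with an arbitrary bias $t$ gives expected payment $A(c)+b(c)t$, where
$$A(c)=\frac12\sum_{y,w}\pi_wr_c(y,w),\qquad b(c)=\frac\kappa2\sum_{y,w}yw\,\pi_wr_c(y,w).$$
Let $g(c)$ be the equilibrium payoff of type $c$. Then
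$$g(c)\ge A(c')+b(c')t-c\epsilon(t)\quad\text{for all }c'>0,\ t\in[0,1),\tag{A.4}$$
with equality at $c'=c$ and $t=t(c)$.

If $t(c)=0$, then $\nu_1^c=\nu_{-1}^c$, so $b(c)=0$. Otherwise the first-order condition gives $b(c)=c\epsilon'(t(c))>2c$. In both cases $t(c)=\tau(b(c),c)$ and $g(c)=A(c)+v(b(c),c)$.

**Step 2: monotonicity.** Let $c<c'$. Maximize (A.4) over $t$, do the same with $c$ and $c'$ exchanged, and add. By (A.1),
$$\int_c^{c'}\epsilon(\tau(b(c),z))\,dz\ge\int_c^{c'}\epsilon(\tau(b(c'),z))\,dz.$$
If $b(c')>b(c)$, then $b(c')>2c'$, and the right integrand is strictly larger throughout. This is a contradiction, so $b$ is nonincreasing. It is bounded because $\mathbf R$ is, and hence it is a stake schedule.

The equilibrium reports can be simulated from $(C_i,Y_i)_{i\le N}$ using the kernels $\nu$. Thus every test has error at least $\operatorname{err}(\mathbf t)$.

**Step 3: payments.** Taking $t=t(c')$ in (A.4) gives $g(c)-g(c')\ge(c'-c)\epsilon(t(c'))$. Sum this over increasingly fine partitions of $[c,x]$, use $g(x)\ge0$, and let $x\to\infty$. We obtain $g(c)\ge U(c)$, which gives the first inequality in (3).

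For finite $M$, adding $M$ to every $r_c(y,w)$ makes these numbers nonnegative, leaves $b(c)$ unchanged, and raises $A(c)$ by $M$. Hence $b(c)\le\kappa(A(c)+M)$. By (A.4) with $t=0$, every type has payoff at least $A(c)$, so $p_i\ge A(c)$. This proves the second inequality. ∎

## B Proofs of Theorem 1 and Corollary 1

For an observation with laws $\mu_1,\mu_{-1}$ under the two states, the Bhattacharyya coefficient is $\rho=\int\sqrt{d\mu_1\,d\mu_{-1}}$. It is multiplicative over conditionally independent observations. The two error probabilities of the maximum likelihood test sum to
$$\int\min(d\mu_1,d\mu_{-1})\le\rho.\tag{B.1}$$
The pair $(C_i,Y_i)$ has coefficient $1-h_i$, where
$$h_i=\mathbb E\,I(t_i(C))\le1-\beta.$$
Put $B_i=-\ln(1-h_i)$ and $B=\sum_iB_i$. Then $h_i\le B_i\le h_i/(1-h_i)\le h_i/\beta$.

**Lemma 2.** *If $\operatorname{err}(\mathbf t)\le\delta<\pi_{\min}$ and $\ell=\ln(\pi_{\min}/\delta)$, then*
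$$B\ge\frac12\ln\frac{\pi_1\pi_{-1}}{\delta(1-\delta)}\qquad\text{and}\qquad B\ge\ell-\sqrt{2\ell/\beta}.$$

*Proof.* Let $\mu_w$ be the law of $(C_i,Y_i)_{i\le N}$ given $W=w$. The minimum and the maximum of $\pi_1\mu_1$ and $\pi_{-1}\mu_{-1}$ have total masses $\operatorname{err}(\mathbf t)$ and $1-\operatorname{err}(\mathbf t)$. Cauchy–Schwarz and $\delta<1/2$ give $\pi_1\pi_{-1}e^{-2B}\le\delta(1-\delta)$, which is the first bound.

For the second, let $\tilde{\mathbb E}$ denote expectation under the product probability measure $e^B\sqrt{d\mu_1d\mu_{-1}}$. Under this measure, the individual log-likelihood ratios $\Lambda_i$ are independent and symmetric, and $\tilde{\mathbb E}\cosh(\Lambda_i/2)=1/(1-h_i)$. Since $\cosh x\ge1+x^2/2$,
$$\tilde{\mathbb E}\Lambda_i^2\le\frac{8h_i}{1-h_i}\le\frac{8B_i}\beta.$$
By Jensen's inequality,
$$\delta\ge\pi_{\min}e^{-B}\,\tilde{\mathbb E}\,e^{-|\sum_i\Lambda_i|/2}\ge\pi_{\min}\exp\big(-B-\sqrt{2B/\beta}\big).$$
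Thus $B+\sqrt{2B/\beta}\ge\ell$. This implies the second bound when $B\le\ell$, and the bound is trivial otherwise. ∎

*Proof of Theorem 1.* **Lower bound.** Apply Theorem 2(b) to a $\delta$-accurate equilibrium, and put $u_i=h_i/2$. All $p_i$ are nonnegative.

Suppose $u_i>0$. Since $I(t)\le t\le1$ and $F(Q(u_i))=u_i$,
$$\mathbb E\big[t_i(C)\,\mathbb 1\{C>Q(u_i)\}\big]\ge h_i-u_i=u_i.$$
In particular, some $c>Q(u_i)$ has $t_i(c)>0$, and hence $b_i(c)>2Q(u_i)$. By (3), $\epsilon(t)\ge2t$ and $\kappa<1$,
$$p_i\ge2u_iQ(u_i),\qquad p_i+M\ge2Q(u_i).\tag{B.2}$$
The second inequality implies $p_i\ge2(Q(u_i)-M)_+$. Averaging this with the first gives
$$p_i\ge u_iQ(u_i)+(Q(u_i)-M)_+.$$
Thus $p_i\ge u_i\Gamma_M(L_0/N)$ whenever $u_i\ge L_0/N$.

By Lemma 2, $\sum_iu_i\ge\beta B/2\ge2L_0$. The indices with $u_i<L_0/N$ contribute at most $L_0$ to this sum. Summing over the other indices proves the lower bound.

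**Upper bound.** Use the first parameter choice in Section 5. Since $3L>3\ln2>2$, we have $n\le L_1/u\le N$. The stake is $b=8c_0/3$, and the fee is $a=(4/3-\ln3)c_0<c_0/3$.

Let $\bar t=\mathbb E[t(C)\mid C\le c_0]\ge1/2$. Given $W=w$, each of the $n$ selected individuals reports $1$ with probability $u(1+\kappa\bar tw)/2$, and reports $-1$ otherwise. The coefficient $\rho$ of one such report satisfies
$$1-\rho\ge\frac u4\Big(\sqrt{1+\kappa\bar t}-\sqrt{1-\kappa\bar t}\Big)^2=\frac u2I(\bar t)\ge\frac{\kappa^2u}{16}.$$
Hence $\rho^{n-1}\le\delta<1/2$. By (B.1), the equilibrium is $\delta$-accurate and every $\Delta_i\ge1/2$.

By (A.2), $|Z_{i,w}|\le2$. A selected individual who does not opt out is therefore paid at least
$$T-\frac{2(b/\kappa+a)}{\pi_1\pi_{-1}}\ge T-Dc_0\ge-M.$$
All other payments are zero. By Theorem 2(a), the total expected payment is at most
$$n(T+ub)\le DL_1\Big(Q(u)+\frac{(Q(u)-M/D)_+}u\Big).$$
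Taking the infimum over $u$ completes the proof. ∎

*Proof of Corollary 1.* Let $m=\inf_{0<u<1}Q(u)/u=\inf_{c>0}c/F(c)$. As $q\downarrow0$, the quantity $\Gamma_0(q)=\inf_{q\le u<1}(1+u)Q(u)/u$ decreases to a limit in $[m,2m]$. Since $c/F(c)\ge c$, we have $m=0$ exactly when $\limsup_{c\downarrow0}F(c)/c=\infty$. Both claims now follow from Theorem 1. ∎

## C Proof of Theorem 3

*Proof of (4).* Theorem 2(b) gives "$\ge$".

Conversely, take feasible schedules. At least one is nonzero, because $\delta<\pi_{\min}$. If only one is, give a second individual a threshold schedule $(c_0,1/2)$. This does not increase the error, and the added cost tends to zero with $c_0$.

Now use the two-sided mechanism. Its reports reveal $(C_i,Y_i)$ whenever $t_i(C_i)>0$, and the other pairs have likelihood ratio one. Its Bayes error is therefore $\operatorname{err}(\mathbf t)$, and Theorem 2(a) gives the required payment. ∎

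*Proof of (5).* By Fubini's theorem, $\mathbb E\,U(C)=\int_0^\infty F(c)\epsilon(t(c))\,dc$. Hence the objective in (4) is at least the objective in (5), with equality for schedules that vanish on $[\bar c,\infty)$. This gives "$\ge$".

For the reverse inequality, take a feasible $\mathbf t$ in (5) with finite objective. We show that any one $t_i$ can be replaced by the bias function of a stake schedule vanishing on $[\bar c,\infty)$, with the same error and no larger objective. Doing this for $i=1,\dots,N$ in turn proves the claim.

**Step 1: the value of a report is convex in its bias.** Keep the other bias functions fixed. Let $e(t)$ be the Bayes error when individual $i$ uses the constant bias $t\in[0,1]$. The error of each fixed test is affine in $t$, with slope at most one in absolute value. Thus $e$ is concave and 1-Lipschitz. Also $e(t)\le e(0)$, since $Y_i$ can be ignored.

It follows that $G=e(0)-e$ is convex and nondecreasing, with $0\le G(t)\le tG(1)\le t$. Conditioning on $C_i$ gives
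$$\operatorname{err}(\mathbf t)=e(0)-\bar G,\qquad\text{where }\bar G=\mathbb E\,G(t_i(C)).$$
If $\bar G=0$, use the zero schedule. Otherwise $0<\bar G<G(1)$, because $t_i<1$.

**Step 2: a replacement that costs no more.** For $z>0$, let $s(z)$ be the least maximizer of $G(t)-z\epsilon(t)$ on $[0,1)$. Comparing the optimality inequalities at two values of $z$ shows that $s$ is nonincreasing, so it has at most countably many discontinuities. Moreover, $s(z)=0$ for $z\ge1/2$. Since $G(s(z))\ge G(t)-z\epsilon(t)$ for every $t<1$, we also have $G(s(z))\to G(1)$ as $z\to0$.

Define $t^\lambda(c)=s(\psi(c)/\lambda)$ for $\lambda>0$. By the elasticity condition, $\psi(c)/c$ is nondecreasing. Hence $\psi$ is strictly increasing, and $\psi(C)$ has no atoms.

By dominated convergence, $\lambda\mapsto\mathbb E\,G(t^\lambda(C))$ is continuous, with limits $0$ and $G(1)$. Choose $\lambda$ at which it equals $\bar G$. This keeps the error unchanged. Taking expectations in
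$$\lambda G(t^\lambda(C))-\psi(C)\epsilon(t^\lambda(C))\ge\lambda G(t_i(C))-\psi(C)\epsilon(t_i(C))$$
shows that the objective does not increase.

**Step 3: the replacement comes from a stake schedule.** Suppose $t^\lambda(c)>0$, and let $d(c)\in[0,1]$ be a subgradient of $G$ at this point. The supporting line lies below $G$ and touches it at $t^\lambda(c)$. Therefore $t^\lambda(c)$ also maximizes $\lambda d(c)t-\psi(c)\epsilon(t)$. The first-order condition gives
$$b(c):=c\,\epsilon'(t^\lambda(c))=\lambda\,d(c)\,\frac c{\psi(c)}.$$
Every subgradient at $t^\lambda(c)$ satisfies this equation, so $d(c)=G'(t^\lambda(c))$.

Both $d(c)$ and $c/\psi(c)$ are nonincreasing and lie in $[0,1]$. Set $b(c)=0$ where $t^\lambda(c)=0$ and for $c\ge\bar c$. Then $b$ is bounded and nonincreasing, and $b(c)>2c$ wherever it is nonzero. It is therefore a stake schedule, and its bias function is $t^\lambda$. ∎

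## D Proof of Theorem 4

Write $q=L/N$ and $c_q=Q(q)$. Both tend to zero. The definition of the index and the monotonicity of $F$ give, for each fixed $y>0$,
$$F(yc_q)/q\to y^\alpha,\qquad Q(yq)/c_q\to y^{1/\alpha}.\tag{D.1}$$
Here $y^\infty$ is $0$, $1$ or $\infty$ according as $y<1$, $y=1$ or $y>1$. For finite $\alpha$, the first convergence is uniform on bounded intervals, since the functions are monotone and the limit is continuous.

**Lemma 3.** *Along any sequence of $\delta$-accurate equilibria with $\delta\to0$ and $\sum_ip_i=o(L)$, we have $\sum_ih_i\ge(1-o(1))L$.*

*Proof.* Lemma 2 gives $B\ge(1-o(1))L$. Fix $\gamma\in(0,1)$. By (B.2), each individual with $h_i>\gamma$ costs at least $\gamma Q(\gamma/2)$. There are thus $o(L)$ such individuals, and each contributes at most $\ln(1/\beta)$ to $B$. The others satisfy $h_i\ge(1-\gamma)B_i$. Since $\gamma$ is arbitrary, the lemma follows. ∎

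*Proof of (a).* **Upper bound.** Consider the second parameter choice in Section 5, at first with an arbitrary $\lambda>0$.

The maximizer $t(c)$ is nonincreasing, and $I'$ is bounded and increasing with $I'(0)=0$. Where $t(c)>0$, we have $\lambda I'(t(c))=c\epsilon'(t(c))$. Hence $b(c)=\lambda I'(t(c))$ is a stake schedule with bias function $t$.

The function $m(c)=\max_t\{\lambda I(t)-c\epsilon(t)\}$ is convex, has subgradient $-\epsilon(t(c))$, and vanishes for $c\ge\lambda/2$. Thus $m=U$. By Theorem 2(a), type $c$ is paid $\lambda I(t(c))$ in expectation.

Let $\xi_c=\epsilon(t(c))$. The affine function $\xi\mapsto(m(c)+c\xi)/\lambda$ dominates $J$, and hence $\hat J$, and it equals $J$ at $\xi_c$. So $\hat J(\xi_c)=J(\xi_c)$, and $\xi_c$ maximizes $\lambda\hat J(\xi)-c\xi$. Consequently, $\xi_c>\xi$ if $c<\lambda j(\xi)$, and $\xi_c\le\xi$ if $c>\lambda j(\xi)$. It follows that
$$h(\lambda):=\mathbb E\,I(t(C))=\mathbb E\,\hat J(\xi_C)=\int_0^\infty j(\xi)F(\lambda j(\xi))\,d\xi.$$
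This function is continuous and tends to zero with $\lambda$.

Fix $k>K_\alpha$. By (D.1) and Fatou's lemma, $\liminf h(kc_q)/q>1$. Indeed, the lower limit is at least $(k/K_\alpha)^\alpha$ for finite $\alpha$. For $\alpha=\infty$ it is infinite, because $kj(\xi)>1$ near $\xi=0$.

Eventually, then, the least solution of $h(\lambda)=q$ exists and is at most $kc_q$. By (B.1), the error is at most $(1-q)^N\le\delta$. The total payment is $N\lambda q\le kLc_q$. Let $k\downarrow K_\alpha$.

**Lower bound.** By the upper bound, it suffices to consider equilibria with $\sum_ip_i=O(Lc_q)$, to which Lemma 3 applies. Define
$$c_i(\xi)=\sup\{c:\epsilon(t_i(c))>\xi\},\qquad\sup\emptyset=0.$$
By (3), Fubini's theorem and $J\le\hat J$,
$$p_i\ge\int_0^\infty\mathbb E\big[C\,\mathbb 1\{C<c_i(\xi)\}+(c_i(\xi)-C)_+\big]d\xi=\int_0^\infty c_i(\xi)F(c_i(\xi))\,d\xi,$$
$$h_i\le\int_0^\infty j(\xi)F(c_i(\xi))\,d\xi.$$
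For every fixed $k>0$, we therefore have $kc_qh_i-p_i\le qc_q\Phi_q(k)$, where
$$\Phi_q(k)=\int_0^\infty\max_{0\le y\le kj(\xi)}\Big\{(kj(\xi)-y)\frac{F(yc_q)}q\Big\}\,d\xi.$$
Summing over $i$ and using Lemma 3 gives
$$\sum_ip_i\ge Lc_q\big(k-\Phi_q(k)-o(1)\big).\tag{D.2}$$

If $\alpha<\infty$, the integrand is eventually bounded by a constant times $j(\xi)$. By (D.1) and dominated convergence,
$$\Phi_q(k)\to\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}}\,k^{1+\alpha}K_\alpha^{-\alpha}.$$
For $k=(1+\alpha)K_\alpha/\alpha$ this limit is $K_\alpha/\alpha$, and (D.2) gives the claim.

If $\alpha=\infty$ and $k<K_\infty$, then $\Phi_q(k)\le kF(kj(0)c_q)/q\to0$. Let $k\uparrow K_\infty$ in (D.2). ∎

*Proof of (b).* Define
$$H(m)=\mathbb E\,I(\tau(\kappa m,C))=\int_0^1I'(t)\,F\Big(\frac{\kappa m(1-t^2)}2\Big)dt.$$
By (3), every equilibrium with finite liability limit $M$ has $h_i\le H(p_i+M)$. By (D.1),
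$$H(yM^*)/q\to y^\alpha\qquad\text{for each fixed }y>0,\ y\ne1.\tag{D.3}$$
This follows from Fatou's lemma when $\alpha=\infty$ and $y>1$, and from bounded convergence otherwise.

**Above the threshold.** Fix $t_0\in(0,1)$ with
$$\frac{1+\kappa t_0}{1-t_0^2}\le1+\frac\eta3.\tag{D.4}$$
Give everyone the threshold schedule $(c_0,t_0)$ in the two-sided mechanism, keeping the claimed types in the reports.

The quantity $h=\mathbb E\,I(t(C))$ is continuous in $c_0$ and tends to zero with $c_0$. It is at least $H(2c_0/\kappa)$, because the stake exceeds $2c_0$ on $(0,c_0]$. By (D.3), we can eventually choose $c_0\le(1+\eta/3)\kappa M^*/2$ with $h=q$.

The error is then at most $(1-q)^N\le\delta$. Since $F(c_0)I(t_0)\le q$, the total payment is at most $NF(c_0)\,c_0\epsilon'(t_0)=O(Lc_q)$.

It remains to check the liability limit. For $x\le c_0$, the payment (2) equals
$$\frac{\pi_{-y}}{\pi_y}\Big(\frac b\kappa-a\Big)Z_{i,y}-\Big(\frac b\kappa+a\Big)Z_{i,-y},$$
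and all other reports are paid zero. We have $0\le a\le bt_0$ and $1-\Delta_i\le(1-q)^{N-1}\to0$. By (A.2), every payment is at least
$$-(1+o(1))\Big(\frac b\kappa+a\Big)\ge-(1+o(1))\,\frac{1+\kappa t_0}{1-t_0^2}\cdot\frac{2c_0}\kappa.\tag{D.5}$$
Since $(1+\eta/3)^2<1+\eta$, this is eventually at least $-(1+\eta)M^*$. Together with (a), this gives $P_M=\Theta(P_\infty)$ for $M\ge(1+\eta)M^*$.

**Below the threshold.** For $q'<q''$, the definition of $\Gamma_0$ gives
$$\frac{Q(q')}{Q(q'')}\,\Gamma_0(q'')\le\Gamma_0(q')\le\Gamma_0(q'').$$
By (D.1), $\Gamma_0(yq)=\Theta(\Gamma_0(q))$ for every fixed $y>0$. Theorem 1 thus gives $P_M\le P_0\le P_0^{(3)}=O(L\Gamma_0(q))$.

Let $M\le(1-\eta)M^*$, and suppose the matching lower bound fails. Along a subsequence there are then $\delta$-accurate equilibria with $\sum_ip_i=o(L\Gamma_0(q))$. This is $o(L)$, because $\Gamma_0(q)$ is bounded as $q\to0$. So Lemma 3 applies.

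By (D.3), the individuals with $p_i\le\eta M^*/2$ contribute at most
$$NH\big((1-\eta/2)M^*\big)=\big((1-\eta/2)^\alpha+o(1)\big)L$$
to $\sum_ih_i$. Hence there is a constant $\gamma>0$ such that the remaining individuals eventually have $\sum u_i\ge2\gamma L$, where $u_i=h_i/2$. Those among them with $u_i\ge\gamma q$ have $\sum u_i\ge\gamma L$.

Each of these individuals has $M\le2p_i/\eta$, so (B.2) yields
$$p_i\ge\frac{2\eta}3Q(u_i)\ge\frac\eta3\,u_i\,\Gamma_0(\gamma q).$$
Summing gives $\sum_ip_i=\Omega(L\Gamma_0(q))$, a contradiction. Thus $P_M$ and $P_0$ are both $\Theta(L\Gamma_0(q))$.

Finally, for each fixed $u_0\in(0,1)$,
$$\Gamma_0(q)/c_q\ge\min\{1/u_0,\ Q(u_0)/c_q\}.$$
Letting $q\to0$ and then $u_0\to0$ shows that $P_0/P_\infty\to\infty$. ∎

*Proof of (c).* All lower bounds above apply to ternary mechanisms, and the upper bound used below the threshold is already ternary. It remains to replace the other two constructions.

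Fix $t_0\in(0,1)$, and set $u=q/I(t_0)$ and $c_0=Q(u)$. Since $\alpha=\infty$, (D.1) gives $c_0=(1+o(1))c_q$. Give everyone the threshold schedule $(c_0,t_0)$, and use the two-sided ternary form.

With $\bar t=\mathbb E[t(C)\mid C\le c_0]\ge t_0$, one report has Bhattacharyya coefficient $1-uI(\bar t)\le1-q$. The equilibrium is therefore $\delta$-accurate, and (D.5) still holds.

A type $c\le c_0$ is paid $c_0\big[\epsilon(t_0)+\epsilon'(t_0)(t(c)-t_0)\big]$ in expectation. Conditionally on $C\le c_0$, the ratio $C/c_0$ tends to one in probability, so $\bar t\to t_0$. The total payment is therefore
$$\Big(\frac{\epsilon(t_0)}{I(t_0)}+o(1)\Big)Lc_q.$$

Choosing $t_0$ to minimize $\epsilon(t_0)/I(t_0)$ proves (a) for $P^{(3)}$. Choosing $t_0$ to satisfy (D.4), and using $2c_0/\kappa=(1+o(1))M^*$ in (D.5), proves the remaining part of (b). ∎
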